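# SADDLE POINT FEATURE EXTRACTION: SQUARE ROOT AND CUBE ROOT BOUNDS ON THE NUMBER OF SVM TRAININGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The saddle point wrapper of Goncharov, Muchnik and Shvartser optimizes an SVM criterion over scalings of the features. We take objects that are $n\times m$ matrices, $n\le m$, and replace the scalings by positive semidefinite transformations of unrestricted size. The optimum is then the SVM with a nuclear norm penalty. We ask how many exact trainings of the standard SVM are needed to reach it within a factor $1+\varepsilon$, given a very rough estimate of the optimal value.

Up to powers of $\log(m/\varepsilon)$, the worst-case answer is $\sqrt{n/\varepsilon}$ if objects are transformed from the left only, for $1/n\le\varepsilon\le1/4$. It is $(n/\varepsilon)^{1/3}$ if left and right transformations are used together, for $n^{-1/2}\le\varepsilon\le1/4$. The upper bounds hold for every nonnegative closed convex loss. The lower bounds hold for the hard-margin SVM and for randomized wrappers.

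As a consequence, the nuclear norm and the spectral norm can be minimized over any affine set, within a factor $1+\varepsilon$, by $\tilde O((n/\varepsilon)^{1/3}+1/\varepsilon)$ exact least squares solves, with no dependence on conditioning.

## 1 Introduction

This work starts from the report of Goncharov, Muchnik and Shvartser [1]. There feature $j$ is multiplied by $\sqrt{z_j}$, and the SVM value plus a linear penalty is shown to be a convex function of $z$. Each evaluation of this function is one SVM training. The natural cost of a wrapper is therefore the number of trainings it makes.

We study this cost when the wrapper may mix features as well as scale them. Mixing from one side is the feature learning method of [2] and underlies the reweighting methods of [4], [5]. Weights acting on both sides, in the form used below, appear in [6]. The common optimum is an SVM with a nuclear norm penalty, as in [3].

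For vectors, reweighting methods with about $n^{1/3}$ least squares solves go back to [7]. The published bounds for $\ell_1$ or $\ell_\infty$ regression are $\tilde O(n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ in [8] and $\tilde O(n^{1/3}\varepsilon^{-2/3})$ in [9]. The matrix problems are semidefinite programs. For square matrices, interior point methods take $\tilde O(\sqrt n)$ steps [10], and smoothing takes $\tilde O(\sqrt n/\varepsilon)$ steps for the spectral norm [11]. We know of no earlier bound with exponent $1/3$ for either matrix norm.

We prove such a bound, with a better dependence on $\varepsilon$ than in [8], [9]. We also prove that it cannot be reached by transforming objects from a fixed side, although such transformations can express the optimal classifier.

Several tools are borrowed. The averaging scheme is that of accelerated level methods [12]. Small movement of the auxiliary points was used in [13], [14] to get a $T^{-3}$ rate on the $\ell_1$ ball. Projections in matrix entropy come from [15], and entropy was combined with a logarithmic barrier in [16]. The lower bounds use the leave-one-out argument for support vectors [17], and shifted constraints in the spirit of [18].

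Section 2 describes one training. Section 3 defines the criterion and states the results. Sections 4 and 5 give the algorithm and its projections. Section 6 proves the lower bounds. The estimate for one step of the algorithm is proved in the Appendix.

## 2 SVM on Transformed Matrix Objects

We write $\langle X,W\rangle=\operatorname{tr}X^TW$. The Frobenius, nuclear and spectral norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$. The learning sample is

$$\{X_i,y_i\},\quad X_i\in R^{n\times m},\quad y_i\in\{1;-1\},\quad i=1,\dots,l,\qquad n\le m.$$

The SVM loss of a weight matrix $W$ is

$$F(W)=\min_b\ C\sum_{i=1}^l\max\bigl(0,\,1-y_i(\langle W,X_i\rangle+b)\bigr).\tag{1}$$

For a separable sample we allow the hard margin $C=\infty$. Then $F$ is $0$ where all margin constraints can be met and $+\infty$ elsewhere. Sections 2–5 use only that $F$ is closed, convex, nonnegative and finite somewhere. We call any such function a *loss*.

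Let $P\succeq0$ be $n\times n$ and $Q\succeq0$ be $m\times m$. A *training at* $(P,Q)$ replaces each object $X$ by the pair $(P^{1/2}X,\ XQ^{1/2})$ and solves the standard SVM problem:

$$v(P,Q)=\min_{W_1,W_2}\Bigl(\tfrac12\|W_1\|^2+\tfrac12\|W_2\|^2+F(W)\Bigr),\qquad W=P^{1/2}W_1+W_2Q^{1/2}.\tag{2}$$

It returns the value $v$ and the classifier $W$. Put

$$K(U)=PU+UQ,\qquad D(U)=\inf_W\bigl(F(W)+\langle U,W\rangle\bigr).$$

**Lemma 1.** *Let $P\succ0$. The returned $W$ is the minimizer of $F(W)+\frac12\langle W,K^{-1}W\rangle$. Put $U=K^{-1}W$. Then $D(U)=F(W)+\langle U,W\rangle$, and for every $U'$*

$$D(U')-\tfrac12\langle U',KU'\rangle\le v(P,Q)-\tfrac12\langle U'-U,K(U'-U)\rangle,\tag{3}$$

*with equality at $U'=U$.*

Proof. The map $(W_1,W_2)\mapsto W$ composed with its adjoint is $K$. So the least value of $\|W_1\|^2+\|W_2\|^2$ for a given $W$ is $\langle W,K^{-1}W\rangle$. The optimality condition is $-U\in\partial F(W)$, which gives the formula for $D(U)$. For any $U'$ we have $D(U')\le F(W)+\langle U',KU\rangle$. Completing the square gives (3). □

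We call $U$ the *answer* of the training. Both $U$ and $D(U)$ can be computed from $W$ and $v$. For the SVM, $U=\sum_i\lambda_iy_iX_i$, where $\lambda_i$ are the dual multipliers.

## 3 Exact Wrapped Method for Feature Extraction

Fix $A>0$. The criterion and its optimal value are

$$\psi(P,Q)=v(P,Q)+A(\operatorname{tr}P+\operatorname{tr}Q),\qquad \psi^*=\min_{P,Q\succeq0}\psi(P,Q).\tag{4}$$

By Lemma 1, for $P\succ0$ the value $\psi(P,Q)$ is the maximum over $U$ of the convex-concave function

$$L(P,Q;U)=D(U)-\tfrac12\langle U,PU+UQ\rangle+A(\operatorname{tr}P+\operatorname{tr}Q).\tag{5}$$

**Proposition 1.** *We have $\psi^*=\min_W\bigl(F(W)+\sqrt{2A}\|W\|_*\bigr)$, and the minimum in (4) is attained with $Q=0$. The classifier trained at any $(P,Q)$ satisfies $F(W)+\sqrt{2A}\|W\|_*\le\psi(P,Q)$.*

Proof. We have

$$\sqrt{2A}\,\|P^{1/2}W_1\|_*\le\sqrt{2A\operatorname{tr}P}\,\|W_1\|\le\tfrac12\|W_1\|^2+A\operatorname{tr}P,$$

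and the same holds for $W_2Q^{1/2}$. This proves the last claim. For a given $W$, equality is obtained with $P=(WW^T)^{1/2}/\sqrt{2A}$, $Q=0$, $W_1=(P^+)^{1/2}W$ and $W_2=0$. □

**Remark 1.** *For square diagonal objects, $\psi$ depends only on $z_j=P_{jj}+Q_{jj}$ and is the function $\psi(z)$ of [1]. Unlike [1], we do not impose the bound $z_j\le1$.*

### 3.1 Number of Trainings

A *wrapper* learns about $F$ only through trainings at adaptively chosen pairs $(P,Q)$. It is *one-sided* if it always uses $Q=0$, including in its output. Without this restriction it is *two-sided*. An *$\varepsilon$-solution* is a pair with $\psi(P,Q)\le(1+\varepsilon)\psi^*$. A *rough estimate* is a number $\theta_0>0$ with $\theta_0\le\psi^*\le2^n\theta_0$. Arithmetic is exact, and only trainings are counted.

**Theorem 1.** *Let $0<\varepsilon\le1$. For every loss $F$, given a rough estimate, an $\varepsilon$-solution is found*

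*1. by a deterministic one-sided wrapper with $O\bigl(\sqrt{n/\varepsilon}\,\log^{7/2}(2n/\varepsilon)\bigr)$ trainings;*

*2. by a deterministic two-sided wrapper with $O\bigl(((n/\varepsilon)^{1/3}+1/\varepsilon)\log^3(2m/\varepsilon)\bigr)$ trainings.*

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $m\ge n\ge n_0$, $A>0$ and $0<\varepsilon\le1/4$. Suppose that a randomized wrapper, given a rough estimate, finds an $\varepsilon$-solution with probability at least $1/2$ for every separable sample with $C=\infty$. Then its worst-case number of trainings is at least*

*1. $c\min\{n,\sqrt{n/\varepsilon}\}$ if it is one-sided;*

*2. $c\min\{n,(n/\varepsilon)^{1/3}\}$ if it is two-sided.*

*This holds even if each training also reveals all objects lying on the margin.*

Up to logarithms, the one-sided bounds agree for $\varepsilon\ge1/n$. The two-sided bounds agree for $\varepsilon\ge n^{-1/2}$, since then $1/\varepsilon\le(n/\varepsilon)^{1/3}$. We do not determine the complexity for smaller $\varepsilon$.

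**Theorem 3.** *Let $\mathcal X\subset R^{n\times m}$ be nonempty, closed and convex, and let $0<\varepsilon\le1$. Each of $\|X\|_*$ and $\|X\|_{op}$ can be minimized over $\mathcal X$ within a factor $1+\varepsilon$ by*

$$O\bigl(((n/\varepsilon)^{1/3}+1/\varepsilon)\log^3(2m/\varepsilon)\bigr)$$

*exact minimizations of a quadratic form over $\mathcal X$, with no other access to $\mathcal X$. The forms are $\langle X,K^{-1}X\rangle$ for the nuclear norm and $\langle X,KX\rangle$ for the spectral norm.*

For an affine set, each minimization is one least squares problem.

**Remark 2.** *Theorem 3 covers semidefinite feasibility with normalized trace. Suppose that an affine set of symmetric matrices of trace 1 contains a positive semidefinite matrix. Its least nuclear norm is then 1. So we find a point of the set whose negative eigenvalues sum to at least $-\varepsilon/2$. The number of solves is $\tilde O(n^{1/3})$ for fixed $\varepsilon$, and it reaches the interior point order $\sqrt n$ only at $\varepsilon=n^{-1/2}$. Theorem 2 makes no claim about affine sets.*

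## 4 Wrapper Algorithm

The algorithm consists of *runs*. A run at level $\theta$ looks for a pair with $\psi\le(1+3\varepsilon)\theta$.

Replacing $F(W)$ by $F(\theta W/\sqrt{2A})/\theta$, and measuring $P,Q$ in units of $\theta/(2A)$, divides $\psi$ by $\theta$ and makes $2A=1$. So in describing a run we assume $\theta=1$ and $2A=1$.

We treat both kinds of wrapper together, using a symmetric $N\times N$ matrix $Z\succeq0$. A bar denotes the leading $n\times n$ block of such a matrix.

*Two-sided case.* Here $N=n+m$, and $P,Q$ are the diagonal blocks of $Z$. Put

$$\hat U=\begin{pmatrix}0&U\\U^T&0\end{pmatrix},\qquad c_U(V)=D(U)+\langle V,I-\hat U\rangle.$$

Function (5) becomes $L(Z;U)=D(U)+\frac12\langle Z,I-\hat U^2\rangle$.

*One-sided case.* Here $N=n$ and $Z=P$. Put

$$c_U(V)=L(V;U)=D(U)+\tfrac12\langle V,I-UU^T\rangle.$$

The second block in every expression $\operatorname{diag}(\cdot,\cdot)$ below is omitted in this case.

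The parameters are

$$\Lambda=4\ln(3N/\varepsilon),\qquad q=\lceil\ln(2n/\varepsilon)\rceil,\qquad\tau=1/T,$$

$$T=\begin{cases}\lceil20\Lambda((n/\varepsilon)^{1/3}+1/\varepsilon)\rceil&\text{two-sided},\\ \lceil36\Lambda^{3/2}\sqrt{n/\varepsilon}\,\rceil&\text{one-sided}.\end{cases}\tag{6}$$

A run starts with $Y=\operatorname{diag}(I_n/n,0)$ and makes one training at $Y$. It then performs $q$ *epochs*. At the start of each epoch set

$$M=I+\frac{\operatorname{diag}(\bar Y^{-1},0)}{10n\Lambda},\qquad V=M^{-1/2}\operatorname{diag}(I_n/n,I_m/m)M^{-1/2}.\tag{7}$$

The matrix $M$ stays fixed during the epoch. Write $\tilde V=M^{1/2}VM^{1/2}$. Let $d(V',V)=h(V')-h(V)-\langle\nabla h(V),V'-V\rangle$ be the Bregman divergence of the convex function

$$h(V)=\operatorname{tr}(\tilde V\ln\tilde V-\tilde V)-\tfrac1n\ln\det\bar V.\tag{8}$$

Each iteration of an epoch has three steps.

Step 1. Train at $Z=(1-\tau)Y+\tau V$ and get the answer $U$.

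Step 2. Find the projection $V'=\arg\min\{d(X,V):X\succ0,\ c_U(X)\le1+\varepsilon\}$.

Step 3. If $d(V',V)\le\Lambda\tau$, *accept* the iteration and replace $Y$ by $Y'$ from (9) below. Otherwise *reject* it and keep $Y$. In both cases replace $V$ by $V'$.

To define $Y'$, put $B=M^{-1/2}\tilde V^{1/2}$ and $B'=M^{-1/2}\tilde V'^{1/2}$, so that $V=BB^T$ and $V'=B'B'^T$. With $E=B'-B$ and $\Delta=\tau(V'-V)$,

$$Y'=(1-\tau)Y+\tau V'+\begin{cases}6\tau EE^T&\text{two-sided},\\ \Delta(Z-\Delta)^{-1}\Delta&\text{one-sided}.\end{cases}\tag{9}$$

An epoch ends after $T$ accepted iterations. The run stops and *fails* if a step is undefined or an epoch has $T$ rejections. After the last epoch we train at $Y$. The run *succeeds* if $\psi(Y)\le1+3\varepsilon$ and fails otherwise. It makes at most $2qT+2$ trainings.

The analysis rests on two lemmas. The first is proved in the Appendix and the second in Section 5.

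**Lemma 2.** *Let $Y\succeq0$, $\bar Y\succ0$ and $0<\tau\le1/2$. Let $E_1$ consist of the first $n$ rows of $E$, and put*

$$\alpha=\|E\|^2,\qquad\omega=\operatorname{tr}(E_1^T\bar Y^{-1}E_1).$$

*In the one-sided case assume $\tau\omega\le1/12$. Then $Y'$ is defined, $Y'\succeq(1-\tau)Y+\tau V'$, and*

$$\psi(Y')\le(1-\tau)\psi(Y)+\tau\bigl(c_U(V')+\rho\bigr),\tag{10}$$

*where*

$$\rho=\begin{cases}10\alpha+4\tau\alpha\omega&\text{two-sided},\\4\tau\bigl(\alpha\operatorname{tr}(Y^{-1}V)+\omega\operatorname{tr}V'\bigr)&\text{one-sided}.\end{cases}\tag{11}$$

Up to logarithms, accepted iterations will have $\alpha\le1/T$ and $\omega\le n/T$. In the two-sided case $\omega$ appears only multiplied by $\alpha$. This gives an error $n/T^3$ in place of $n/T^2$ and explains the two exponents.

**Lemma 3.** *Suppose that $V^\circ\succeq(\varepsilon/N)I$, $\operatorname{tr}(MV^\circ)\le3$, and $c_U(V^\circ)\le1+\varepsilon$ for all answers of an epoch. Then all its projections exist, and the sum of $d(V',V)$ over its iterations is at most $\Lambda$. Every matrix $V$ of the epoch, including the last one, satisfies*

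$$\operatorname{tr}(MV)\le4\Lambda,\qquad\operatorname{tr}(\bar V^{-1}\bar V^\circ)\le\tfrac52n\Lambda.\tag{12}$$

*Also, at every iteration,*

$$\operatorname{tr}(E^TME)\le d(V',V).\tag{13}$$

**Proposition 2.** *A run succeeds if there is a matrix $W^*$ such that*

$$\|W^*\|_*\le1\quad\text{and}\quad D(U)-\langle U,W^*\rangle+\|W^*\|_*\le1\ \text{ for all answers }U\text{ of the run}.\tag{14}$$

*In particular, it succeeds if $\psi^*\le1$.*

Proof. If $\psi^*\le1$, the minimizer in Proposition 1 satisfies (14), because $F\ge0$ and $D(U)-\langle U,W^*\rangle\le F(W^*)$. So assume (14).

1. *The comparison matrix.* Take a singular value decomposition $W^*=\sum_i\sigma_ip_ir_i^T$. In the two-sided case put

$$V^*=\frac12\sum_i\sigma_i\binom{p_i}{r_i}\binom{p_i}{r_i}^T.$$

Then $\operatorname{tr}V^*=\|W^*\|_*$ and $\langle V^*,\hat U\rangle=\langle U,W^*\rangle$. In the one-sided case put $V^*=\sum_i\sigma_ip_ip_i^T$, and note that $\frac12(1-\|U^Tp_i\|^2)\le1-p_i^TUr_i$.

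In both cases $\operatorname{tr}V^*\le1$ and $c_U(V^*)\le1$ for all answers. So $V^\circ=V^*+(\varepsilon/N)I$ has $\operatorname{tr}V^\circ\le2$ and $c_U(V^\circ)\le1+\varepsilon$.

We show by induction that at the start of every epoch

$$\operatorname{tr}(\bar Y^{-1}\bar V^\circ)\le10n\Lambda.\tag{15}$$

At the first epoch the left side is at most $2n$.

2. *One epoch.* By (7) and (15), $\operatorname{tr}(MV^\circ)\le3$, so Lemma 3 applies. Each rejection has $d(V',V)>\Lambda/T$. Hence there are fewer than $T$ rejections.

Let $Y_0$ be the value of $Y$ at the start of the epoch. Consider an accepted iteration, and suppose that Lemma 2 applied to all earlier ones. Then $Y\succeq(1-\tau)^TY_0\succeq Y_0/4$, and so $\bar Y^{-1}\preceq40n\Lambda\bar M$. Since $M\succeq I$, inequalities (12) and (13) give

$$\alpha\le\Lambda\tau,\qquad\omega\le40n\Lambda^2\tau,\qquad\operatorname{tr}(\bar Y^{-1}\bar V)\le160n\Lambda^2,\qquad\operatorname{tr}V'\le4\Lambda.$$

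In the one-sided case $\tau\omega\le1/12$ by (6). So Lemma 2 applies to this iteration too. In the two-sided and one-sided cases respectively,

$$\rho\le\frac{10\Lambda}T+\frac{160n\Lambda^3}{T^3},\qquad\rho\le\frac{1280n\Lambda^3}{T^2}.$$

By (6) we have $\rho\le\varepsilon$ in both cases. Therefore

$$\psi(Y')\le(1-\tau)\psi(Y)+\tau(1+2\varepsilon).\tag{16}$$

At the end of the epoch $Y\succeq\frac1{4T}\sum V'$, where the sum is over the $T$ accepted iterations. Inversion of positive definite matrices reverses order and is operator convex. With (12) this gives

$$\operatorname{tr}(\bar Y^{-1}\bar V^\circ)\le\frac4T\sum\operatorname{tr}(\bar V'^{-1}\bar V^\circ)\le10n\Lambda,$$

which is (15) for the next epoch.

3. *The whole run.* For the first answer $U$, condition (14) gives $D(U)\le1+\|U\|$. So the initial value of $\psi(Y)$ is

$$D(U)+\frac12-\frac{\|U\|^2}{2n}\le\frac{n+3}2\le2n.$$

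After $qT$ uses of (16) we get $\psi(Y)\le1+2\varepsilon+2ne^{-q}\le1+3\varepsilon$. □

**Proof of Theorem 1.** Return to the original units. Take the levels $(1+\varepsilon)^i\theta_0/5$, $i=0,1,\dots$, up to the first one exceeding $2^n\theta_0$. There are $O(n/\varepsilon)$ of them.

The run at the lowest level fails, since $(1+3\varepsilon)\theta_0/5<\psi^*$. The run at the highest level succeeds. Bisection uses $O(\log(2n/\varepsilon))$ runs to find a level $\theta$ at which the run fails while the run at $(1+\varepsilon)\theta$ succeeds. By Proposition 2, $\theta<\psi^*$. The successful run gives $Y$ with

$$\psi^*\le\psi(Y)\le(1+7\varepsilon)\theta<(1+7\varepsilon)\psi^*.\tag{17}$$

It remains to replace $\varepsilon$ by $\varepsilon/7$ and multiply the number of runs by $2qT+2$. □

**Proof of Theorem 3.** Take $2A=1$. One minimization finds the least Frobenius norm $f$ on $\mathcal X$. If $f=0$ we are done, so assume $f>0$.

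For the nuclear norm, let $F$ be $0$ on $\mathcal X$ and $+\infty$ elsewhere. Then $f\le\psi^*\le\sqrt nf$, which gives a rough estimate. All trainings of the algorithm have $P\succ0$, so they minimize $\langle X,K^{-1}X\rangle$ over $\mathcal X$. Apply Theorem 1 and Proposition 1.

For the spectral norm, put $\gamma=\min_{\mathcal X}\|X\|_{op}$. Let $F$ be $0$ on the set

$$\{W:\langle X,W\rangle\ge1\text{ for all }X\in\mathcal X\}$$

and $+\infty$ elsewhere. By Hölder's inequality, $\psi^*\ge1/\gamma$.

Let $X_K$ minimize $\langle X,KX\rangle$ over $\mathcal X$, with value $g$. Then $W=KX_K/g$ is feasible, by the optimality of $X_K$. It minimizes $\langle W,K^{-1}W\rangle$ among feasible matrices, by the Cauchy–Schwarz inequality. So one minimization performs a training, with $U=X_K/g$ and $D(U)=1/g$. Taking $K$ to be the identity gives the rough estimate $1/f\le\psi^*\le\sqrt n/f$.

Consider the failed run at the level $\theta$ of (17). Condition (14) is false for it. In the original units this means that every $W$ with $\|W\|_*\le\theta$ has an answer with

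$$D(U)-\langle U,W\rangle>\theta-\|W\|_*\ge0,$$

that is, with $\langle X_K,W\rangle<1$. By the minimax theorem, some convex combination $X$ of the matrices $X_K$ of this run has $\theta\|X\|_{op}<1$. Hence $X\in\mathcal X$ and

$$\|X\|_{op}<1/\theta\le(1+7\varepsilon)/\psi^*\le(1+7\varepsilon)\gamma.$$

Finding the best convex combination needs no further access to $\mathcal X$. Replace $\varepsilon$ by $\varepsilon/7$. □

## 5 Properties of Projections

Step 2 minimizes a smooth convex function of an $N\times N$ matrix over one half-space. Its size does not depend on the number of objects. From (8) we have $d=d_1+d_2$, where

$$d_1(V',V)=\operatorname{tr}(\tilde V'\ln\tilde V'-\tilde V'\ln\tilde V-\tilde V'+\tilde V),$$

$$d_2(V',V)=\tfrac1n\bigl(\operatorname{tr}(\bar V^{-1}\bar V')-n-\ln\det(\bar V^{-1}\bar V')\bigr).$$

Both parts are nonnegative. We need the bounds

$$d_1(V',V)\ge\|\tilde V'^{1/2}-\tilde V^{1/2}\|^2,\qquad d_2(V',V)\ge\frac{\operatorname{tr}(\bar V^{-1}\bar V')}{2n}-1.\tag{18}$$

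For the first, let $(x_i,p_i)$ and $(s_j,r_j)$ be the eigenpairs of $\tilde V'$ and $\tilde V$. The two sides are the sums, with weights $(p_i^Tr_j)^2$, of the two sides of the scalar inequality

$$x_i\ln(x_i/s_j)-x_i+s_j\ge(\sqrt{x_i}-\sqrt{s_j})^2.$$

For the second, apply $\ln x\le x/2$ to the eigenvalues of $\bar V^{-1}\bar V'$.

**Proof of Lemma 3.** Since $M^{1/2}E=\tilde V'^{1/2}-\tilde V^{1/2}$, inequality (13) follows from (18).

The function $d(\cdot,V)$ is strictly convex, lower semicontinuous and coercive on the positive semidefinite cone. The half-space of Step 2 contains $V^\circ\succ0$. So there is a unique minimizer over their intersection. It is nonsingular, since at a singular matrix the derivative in the direction of $V^\circ$ is $-\infty$. Its optimality condition $\langle\nabla h(V')-\nabla h(V),V^\circ-V'\rangle\ge0$ can be written as

$$d(V^\circ,V')+d(V',V)\le d(V^\circ,V).\tag{19}$$

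Let $V_0$ be the initial matrix in (7), and put $s=\operatorname{tr}(MV^\circ)\le3$. We have $\tilde V_0\succeq I/N$ and $\operatorname{tr}\tilde V_0\le2$. Therefore

$$d_1(V^\circ,V_0)\le s\ln(sN)-s+2.$$

The matrix $\bar V_0^{-1}\bar V^\circ=n\bar M\bar V^\circ$ has trace at most $ns$ and determinant at least $(\varepsilon/N)^n$. Therefore

$$d_2(V^\circ,V_0)\le s-1+\ln(N/\varepsilon).$$

Together these give $d(V^\circ,V_0)\le3\ln(3N)+1+\ln(N/\varepsilon)\le\Lambda$.

Summing (19), we find that the divergences $d(V',V)$ sum to at most $\Lambda$, and that $d(V^\circ,V)\le\Lambda$ throughout the epoch. By (18),

$$\sqrt{\operatorname{tr}(MV)}\le\sqrt3+\sqrt\Lambda,\qquad\operatorname{tr}(\bar V^{-1}\bar V^\circ)\le2n(\Lambda+1).$$

Since $\Lambda\ge4$, this gives (12). □

## 6 Lower Bounds

### 6.1 Framework

In this section $C=\infty$. We take $m=n$; for larger $m$, append zero columns to all objects.

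Fix matrices $S_1,\dots,S_{n-1}$ and put $\Gamma_j=I+S_j$. For $s=1,\dots,k$, draw $j_s$ uniformly from $\{1,\dots,n-1\}$ and $\beta_s$ uniformly from $[1-\varepsilon,1]$, all independently. The sample consists of the objects $\Gamma_{j_s}/\beta_s$ with label $+1$ and their negatives with label $-1$. The optimal bias is zero, so the margin constraints are

$$\langle\Gamma_{j_s},W\rangle\ge\beta_s,\qquad s=1,\dots,k.\tag{20}$$

An index $s$ is *active* in a training if (20) holds with equality. The wrapper is shown the unordered set of objects with active indices.

For a training at $(P,Q)$, write $|X|^2=\langle X,KX\rangle$. Let $\mu$ be the least value of $|X|^2$ on the convex hull of $\Gamma_1,\dots,\Gamma_{n-1}$.

**Lemma 4.** *Let $k\ge2$. Suppose that every training allowed to the wrapper satisfies*

$$\frac1{n-1}\sum_j|S_j|^2\le\kappa\mu.\tag{21}$$

*Then the probability that index $k$ is active in at least one of the first $t$ trainings is at most $t(1/k+4\kappa/\varepsilon)$.*

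Proof. If $\mu=0$, then by (21) all transformed objects vanish. Such a training reports infeasibility whatever the sample, and no index is active.

Fix a training with $\mu>0$. Let $g_j$ be the transformed matrix $\Gamma_j$, and let $w$ be the SVM solution in the transformed space. Then $w=\sum_s\lambda_sg_{j_s}$, where $\lambda_s\ge0$ vanishes for inactive $s$. From

$$\mu\Bigl(\sum_s\lambda_s\Bigr)^2\le\|w\|^2=\sum_s\lambda_s\beta_s\le\sum_s\lambda_s$$

we get $\sum_s\lambda_s\le1/\mu$.

Call an active index $s$ *secondary* if another active index $i$ has $|S_{j_i}|\le|S_{j_s}|$. At most one active index is not secondary.

Fix the first $k-1$ draws and $j_k=j$. Suppose that $k$ is secondary for two values $\beta>\beta'$ of $\beta_k$, with solutions $w$ and $w'$. Expanding $w$ through its multipliers gives

$$\langle w,w-w'\rangle\le\lambda_k(\beta-\beta').$$

Since $w$ is feasible for the problem solved by $w'$, we also have $\langle w',w-w'\rangle\ge0$. Hence $\|w-w'\|^2\le(\beta-\beta')/\mu$.

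Let $i\ne k$ be active for $w$, with $|S_{j_i}|\le|S_j|$. Then

$$\beta-\beta'\le\langle g_j-g_{j_i},w-w'\rangle\le2|S_j|\sqrt{(\beta-\beta')/\mu}.$$

So the values of $\beta_k$ that make $k$ secondary lie in an interval of length $4|S_j|^2/\mu$. By (21), for a training chosen independently of $(j_k,\beta_k)$, index $k$ is secondary with probability at most $4\kappa/\varepsilon$.

Now also run the wrapper, with the same random bits, on the sample with index $k$ removed. Its trainings are independent of $(j_k,\beta_k)$. The two executions choose the same pairs $(P,Q)$ up to and including the first training in which $k$ is active.

The probability that this happens among the first $t$ trainings, with $k$ secondary, is therefore at most $4t\kappa/\varepsilon$. By symmetry of the indices, the probability that $k$ is active and not secondary in one of the first $t$ trainings is at most $t/k$. □

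### 6.2 Two Hard Samples

**Proof of Theorem 2.** Let $e_1,\dots,e_n$ be the standard basis. Put $a=1/2$ in the one-sided case and $a=1/3$ in the two-sided case, and let

$$k=\Bigl\lfloor\tfrac1{576}\min\bigl\{n-1,\ ((n-1)/\varepsilon)^a\bigr\}\Bigr\rfloor.$$

For large $n$ we have $k\ge16$. Choose a set $J\subset\{1,\dots,n-1\}$ of size $k$ that contains all $j_s$.

1. *One-sided case.* Take $S_j=12\varepsilon\sqrt k\,e_je_n^T$. Every matrix in the convex hull of the $\Gamma_j$ has $e_1,\dots,e_{n-1}$ as its first $n-1$ columns. So $\mu\ge\sum_{j<n}P_{jj}$, while $|S_j|^2=144\varepsilon^2kP_{jj}$. Thus (21) holds with $\kappa=144\varepsilon^2k/(n-1)$. Put

$$W^\circ=pp^T,\qquad p=\frac1{\sqrt2}\Bigl(e_n+\frac1{\sqrt k}\sum_{j\in J}e_j\Bigr).$$

2. *Two-sided case.* Take $S_j=6\varepsilon k\,e_je_j^T$. For diagonal $X$ we have $|X|^2=\sum_jz_jX_{jj}^2$, where $z_j=P_{jj}+Q_{jj}$. So $\mu\ge\sum_jz_j$, and (21) holds with $\kappa=36\varepsilon^2k^2/(n-1)$. Put

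$$W^\circ=\frac1k\sum_{j\in J}e_je_j^T.$$

In both cases the choice of $k$ gives $4\kappa/\varepsilon\le1/k$. Also $\|W^\circ\|_*=1$ and $\langle\Gamma_j,W^\circ\rangle=1+6\varepsilon$ for $j\in J$. Since $\|\Gamma_j\|_{op}\le1+3k$, we obtain

$$\frac{1-\varepsilon}{1+3k}\le\frac{\psi^*}{\sqrt{2A}}\le\frac1{1+6\varepsilon}.$$

In particular, $2^{-n}\sqrt{2A}$ is a rough estimate for all these samples.

Suppose that the wrapper makes at most $t-1$ trainings. Add one more at its output, and let $W$ be the resulting classifier. If the output is an $\varepsilon$-solution, Proposition 1 gives

$$\operatorname{tr}W\le\|W\|_*\le\frac{1+\varepsilon}{1+6\varepsilon}\le1-2\varepsilon.$$

Constraint (20) for $s=k$ then requires $\langle S_{j_k},W\rangle\ge\varepsilon$.

A fixed matrix with $\|W\|_*\le1$ satisfies $\langle S_j,W\rangle\ge\varepsilon$ for at most $144k$ values of $j$. In the one-sided case this is because the inequality means $W_{jn}\ge1/(12\sqrt k)$, while $\sum_jW_{jn}^2\le1$. In the two-sided case it means $W_{jj}\ge1/(6k)$, while $\sum_j|W_{jj}|\le1$.

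If index $k$ is never active, then $W$ equals the classifier obtained on the sample without this index, and that classifier is independent of $j_k$. By Lemma 4, the probability of success is at most

$$\frac{2t}k+\frac{144k}{n-1}\le\frac{2t}k+\frac14.$$

It is at least $1/2$ by assumption. Hence $t\ge k/8$, and $t-1\ge k/16$. □

## 7 Appendix: Proof of Lemma 2

In both cases $Z+\Delta=(1-\tau)Y+\tau V'$, and

$$V'-V=BE^T+EB^T+EE^T=BE^T+EB'^T.\tag{22}$$

By Lemma 1, $L(Y;U)\le\psi(Y)$ and $L(Z;U)=\psi(Z)$.

**Two-sided case.** The inequality $Y'\succeq Z+\Delta$ is clear from (9). Let $U'$ be the answer that a training at $Y'$ would give. Put

$$G=\hat U-I,\qquad G'=\hat U'-I,\qquad R=U'-U,\qquad H=G'-G=\hat R.$$

The function $L$ is affine in its first argument, and $\frac12(I-\hat U'^2)=-G'-\frac12G'^2$. So (9) gives

$$\psi(Y')=L(Z;U')+\tau\Bigl(-\langle V'-V,G'\rangle-\tfrac12\|G'B'\|^2+\tfrac12\|G'B\|^2+3\alpha-3\|\hat U'E\|^2\Bigr).\tag{23}$$

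By (3), $L(Z;U')\le L(Z;U)-\frac12\langle Z,H^2\rangle$. Since $\tau\le1/2$, this implies

$$L(Z;U')\le(1-\tau)\psi(Y)+\tau L(V;U)-\tfrac\tau2\|HB\|^2-\tfrac14\langle Y,H^2\rangle.\tag{24}$$

From $c_U(V')=D(U)-\langle V',G\rangle$ we also have

$$L(V;U)=c_U(V')+\langle V'-V,G\rangle-\tfrac12\|GB\|^2.\tag{25}$$

The term $\|G'B\|^2$ in (23) can be large, so we bound it in two ways. Writing $G'B=GB+HB$ and $G'B=G'B'-G'E$ gives

$$\|G'B\|^2\le2\|GB\|^2+2\|HB\|^2,\qquad\|G'B\|^2\le\tfrac43\|G'B'\|^2+4\|G'E\|^2.$$

Average these with weights $1/4$ and $3/4$, and use $\|G'E\|^2\le2\|\hat U'E\|^2+2\alpha$. We get

$$\tfrac12\|G'B\|^2\le\tfrac14\|GB\|^2+\tfrac14\|HB\|^2+\tfrac12\|G'B'\|^2+3\|\hat U'E\|^2+3\alpha.\tag{26}$$

Substitute (24)–(26) into (23), drop the nonpositive multiple of $\|GB\|^2$, and expand $\langle V'-V,H\rangle$ by (22). This shows that (10) holds with $\rho$ replaced by

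$$6\alpha+\Bigl(-2\langle HB,E\rangle-\tfrac14\|HB\|^2\Bigr)+\Bigl(-\langle HE,E\rangle-\tfrac1{4\tau}\langle Y,H^2\rangle\Bigr).\tag{27}$$

The first bracket is at most $4\alpha$.

For the second bracket, let $E_2$ consist of the last $m$ rows of $E$, and put $x=\|\bar Y^{1/2}R\|$. Since $H^2=\operatorname{diag}(RR^T,R^TR)$, we have $\langle Y,H^2\rangle\ge x^2$. Also

$$|\langle HE,E\rangle|=2\,|\langle\bar Y^{-1/2}E_1,\ \bar Y^{1/2}RE_2\rangle|\le2x\sqrt{\alpha\omega}.$$

So the second bracket is at most $2x\sqrt{\alpha\omega}-x^2/(4\tau)\le4\tau\alpha\omega$. Thus (27) is at most $10\alpha+4\tau\alpha\omega$.

**One-sided case.** Here $EE^T\preceq\omega Y$. By (22), $V'-V\preceq\frac12V+3EE^T$. Since $\tau\omega\le1/12$,

$$\Delta\preceq\tfrac\tau2V+\tfrac14Y\preceq\tfrac12Z.$$

Therefore $Z-\Delta\succeq Z/2\succ0$. So $Y'$ is defined and $Y'\succeq Z+\Delta$. Expanding $Z=(Z-\Delta)+\Delta$ shows that

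$$Y'=Z(Z-\Delta)^{-1}Z.$$

The classifier trained at $Z$ is $W=ZU$. We use it as a candidate in the training at $Y'$. Since $ZY'^{-1}Z=Z-\Delta$,

$$\begin{aligned}\psi(Y')&\le F(W)+\tfrac12\langle U,(Z-\Delta)U\rangle+\tfrac12\operatorname{tr}Y'\\&=L(Z+\Delta;U)+\tfrac12\operatorname{tr}\bigl(\Delta(Z-\Delta)^{-1}\Delta\bigr)\\&\le(1-\tau)\psi(Y)+\tau c_U(V')+\operatorname{tr}(\Delta Z^{-1}\Delta).\end{aligned}$$

Finally, (22) and $Z\succeq Y/2$ give

$$\operatorname{tr}(\Delta Z^{-1}\Delta)\le2\tau^2\|Y^{-1/2}(BE^T+EB'^T)\|^2\le4\tau^2\bigl(\alpha\operatorname{tr}(Y^{-1}V)+\omega\operatorname{tr}V'\bigr).$$

This proves (10) with $\rho$ as in (11). □
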